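# Random Reordering Makes Shallow Butterfly Transforms Stable

Claude

*Autonomous unpublished manuscript*

## Abstract

Random butterfly transforms (RBTs) are used in place of pivoting in dense LU factorization. In practice they are truncated to a small depth, where they have no guarantee and are known to fail. Lindquist, Luszczek, and Dongarra suggested that an unstructured reordering might prevent these failures. We prove that a random reordering does so, and we determine the depth that is then needed. For arbitrary nonsingular matrices of order $n$, the threshold is $\frac12\log_2 n+O(1)$, half the full depth. At this depth the growth factor is quasi-polynomial in $n$ and polynomial in the condition number. It is polynomial in both if each group of coupled indices is mixed by a dense random block. For well-conditioned incoherent matrices, a constant depth already gives polynomial growth. This covers the test matrix `orthog`, on which every fixed depth gives exponential growth without the reordering.

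## 1 Introduction

Pivoting keeps Gaussian elimination stable, but on a distributed machine it costs a search and a row exchange for every column. Parker and Lê [14] proposed to mix the rows and columns once with random butterfly transforms (RBTs) and then use Gaussian elimination with no pivoting (GENP). An RBT of depth $d$ mixes the indices in groups of about $2^d$ and costs $O(dn^2)$ operations. Implementations take $d=2$, far below the full depth of about $\log_2 n$ at which nonzero pivots are guaranteed.

Lindquist, Luszczek, and Dongarra [11] extended the RBT to arbitrary sizes and examined the matrices on which shallow transforms fail. They traced the failures to large submatrices of low numerical rank and proposed an unstructured reordering as a possible remedy. They also left open the problem of bounding the singular values of the leading blocks after an RBT. We analyze the solver for $Ax=f$ that their proposal leads to:

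1. Draw uniformly random permutation matrices $P_1,P_2$ and RBTs $\mathcal U,\mathcal V$, all independent, and form $\widehat A=\mathcal U^TP_1AP_2\mathcal V$.
2. Solve $\widehat A\widehat x=\mathcal U^TP_1f$ by GENP.
3. Return $x=P_2\mathcal V\widehat x$.

Let $\kappa$ be the condition number of $A$. Let $\mu\in[1,n]$ be its coherence, defined in Section 3; for orthogonal matrices, $\mu=n\max|a_{ij}|^2$. For a fixed failure probability, Theorems 7 and 8 give the following.

- **All matrices.** Depth $\frac12\log_2n+O(1)$ is necessary and sufficient. The growth factor is then at most $n^{O(\log n)}\kappa^{O(1)}$. With a dense random block on each group, it is at most $(n\kappa)^{O(1)}$.
- **Incoherent matrices.** Depth $\log_2\mu+O(1)$ is sufficient. If $\mu$ and $\kappa$ are bounded, then $O(n^2)$ operations of preprocessing give polynomial growth.
- **Orthogonal matrices.** The depth needed for coherence $\mu$ is $\frac12\log_2\mu$, up to an additive $O(\log\log n)$.

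The proof follows one column of an oblique projector associated with a leading block. If this column is large on one group, the butterflies and the reordering force it to be large on many more groups. The same holds for rows of the projector, and a large column and a widely spread row cannot coexist. For shallow transforms the spreading takes $O(\log\log n)$ steps. We track an intermediate singular value so that the losses in these steps multiply to a polynomial.

## 2 Previous Work

Parker [13] proved that full-depth RBTs make all pivots nonzero almost surely, and [11] extended this to arbitrary sizes. Baboulin et al. [2] built practical solvers from depth-2 transforms and iterative refinement. Larger experiments [8, 10, 11] found failures, notably on `orthog`, the discrete sine transform matrix, and on `ris`, which is concentrated near its antidiagonal. Peca-Medlin and Trogdon [15] determined growth factors for special butterfly ensembles acting on the identity.

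Bounds for arbitrary inputs are known for dense multipliers. Pan and Zhao [12] treated Gaussian matrices, and Demmel, Grigori, and Rusciano [7] treated Haar orthogonal matrices. Urschel [20] recently found the sharp exponent $3/2$ for one Haar multiplier. These methods couple all $n$ indices and use on the order of $n^2$ random numbers. Chenakkod et al. [4] obtain good conditioning from $O(n)$ random numbers, but through an additive perturbation. We know of no published growth bound for truncated RBTs, with or without reordering.

Several of our tools have earlier sources. Enlarging the set of large coordinates of a vector by an expansion property is the strategy of Rudelson and Zeitouni [18] and Cook [6] for matrices with independent entries; see also [17]. Fractional moments of a random diagonal are used as by Aizenman and Molchanov [1]. Coherence is the usual parameter for row sampling [19]. Lemma 4 borrows an exchangeability argument from [5] and a resolvent potential from [3].

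## 3 Reordered Random Butterfly Transforms

Indices run from $0$ to $n-1$. Fix a depth $d\ge1$ and a stride $m$ with $2^{d-1}m<n\le2^dm$, and put $b=n/m$. A *random diagonal* is a matrix $\operatorname{diag}(e^{\xi_i})$ with the $\xi_i$ independent and uniform on $[-\frac1{20},\frac1{20}]$.

For $1\le\ell\le d$, put $h=2^{d-\ell}m$. The layer $O_\ell$ pairs $i$ with $i+h$ whenever $\lfloor i/h\rfloor$ is even and $i+h<n$. It acts on each pair by $\frac1{\sqrt2}\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$ and fixes the unpaired coordinates. With independent random diagonals $R_\ell$, the RBT is

$$\mathcal U=R_dO_d\cdots R_1O_1 .$$

This is the semi-Parker RBT of [11], with the same multipliers. As in Algorithm 1 there, entries are scaled before they are combined.

We call the residue classes modulo $m$ *fibers*. Their sizes lie between $b-1$ and $b+1$ and are at most $2^d$. The RBT is a direct sum of independent stride-1 RBTs, one for each fiber. We also consider the *blocked* transform, which is a random diagonal times a direct sum of independent Haar orthogonal matrices on the fibers. It costs $O(bn^2)$ operations to apply to a matrix. Put

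$$K=2^{d^2}\ \text{ for the RBT},\qquad K=2^d\ \text{ for the blocked transform}.$$

In both cases $\mathcal U^{-T}$ has the same distribution as $\mathcal U$, and $\|\mathcal U^{\pm1}\|\le e^{d/20}$.

The *leverage scores* of an $s$-dimensional subspace of $\mathbb R^n$ are the squared row norms of an orthonormal basis. Its *coherence* is $n/s$ times its largest leverage score. We define $\mu=\mu(A)$ as the largest coherence of the span of a nonempty set of columns of $A$, $A^T$, $A^{-1}$, or $A^{-T}$.

The *growth factor* is the largest entry of any Schur complement formed by GENP, divided by the largest entry of the matrix, both in modulus. It is infinite if GENP breaks down.

## 4 Stability of GENP after Reordering and RBT-preprocessing

All matrices are real, and unmarked norms are Euclidean or spectral. We write $\sigma_t$ for the $t$th largest singular value, taken to be zero if there is none. The letter $C$ denotes absolute constants that may change. A small absolute constant $\eta\le1/100$ will be fixed in the proof of Lemma 5.

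### 4.1 Random diagonal scalings

**Lemma 1.** *Let $L,W_0\subset\mathbb R^N$ be fixed subspaces, $D$ a random diagonal, and $W=DW_0$. Suppose $\mathbb R^N=L\oplus W$ almost surely. Let $\Pi$ be the projector onto $L$ along $W$, and let $w=(I-\Pi)v_0$ for a fixed vector $v_0$. For every fixed $\Psi\in\mathbb R^{t\times N}$, set $T$ of $t$ indices, and measurable $\phi\ge0$,*

$$\mathbb E\Big[\big|\det\big(\Psi\Pi\operatorname{diag}(w)\big)[:,T]\big|\;\phi(\Psi w)\Big]\le10^t\int_{\mathbb R^t}\phi .\tag{1}$$

*For fixed $\tau>0$ and $\Lambda\ge2$, with probability at least $1-1/\Lambda$,*

$$\sigma_t\big(\Pi[T_\tau,:]\operatorname{diag}(w)\big)\le150\,(N/t)^2\Lambda^{1/t}\tau,\qquad T_\tau=\{i:|w_i|\le\tau\}.\tag{2}$$

*If $v_0=e_j$, then $\mathbb P(|w_j|>\Lambda)\le40/\Lambda$.*

*Proof.* Let $D',w'$ correspond to another value $\xi'$ of $\xi$. Since $w'-w\in L$ and $w,\ DD'^{-1}w'\in W$,

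$$w'-w=\Pi f,\qquad f=(I-DD'^{-1})w' .$$

Letting $\xi'\to\xi$ shows that $\partial w/\partial\xi=\Pi\operatorname{diag}(w)$. So the determinant in (1) is the Jacobian of $\xi_T\mapsto\Psi w$, with the other $\xi_i$ held fixed.

This map is injective on the set where its Jacobian is nonzero. Indeed, if $\Psi w'=\Psi w$, then $\Psi\Pi f=0$ with $f$ supported on $T$. Hence $f=0$ and $w'=w$. Since $w_i\ne0$ on $T$, this forces $\xi'=\xi$. The density of $\xi_T$ is $10^t$, so (1) follows by a change of variables.

For (2), let $\Psi$ select $t$ coordinates and let $\phi$ be the indicator of $[-\tau,\tau]^t$. The $t$th power of the singular value is at most the sum of the moduli of the $t\times t$ minors. By (1), this sum has mean at most $\binom Nt^2(20\tau)^t$. Apply Markov's inequality.

For the last claim, use $\Pi_{jj}=1-w_j$ and take $\phi(s)=\mathbf 1_{|s|>\Lambda}/|s(1-s)|$. ∎

### 4.2 A single fiber

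In this subsection, $\mathcal U$ is a stride-1 transform of either kind, of size $q\le2^d$. A *segment* is an initial or final interval of indices.

For the RBT, $O_d$ pairs $2i$ with $2i+1$, and the other layers preserve parity. Thus

$$\mathcal U=R_dO_d(\mathcal U_e\oplus\mathcal U_o),\tag{3}$$

where $\mathcal U_e,\mathcal U_o$ are independent RBTs of depth $d-1$ on the even and odd indices. A segment splits into segments of $c_e$ even and $c_o$ odd indices, with

$$|c_e-c_o|\le1,\qquad\text{and}\qquad c_e\ge c_o\ \text{ if $q$ is odd}.\tag{4}$$

**Lemma 2.** *Consider the span of a segment of $c\ge1$ columns of $\mathcal U$. For $u\ge0$, with probability at least $1-e^{-u}$, every $c\times c$ minor of an orthonormal basis of this span has modulus at least $e^{-C(cd+u)}$.*

*Proof.* Let $J$ be the segment and $S$ a set of $c$ rows. For the RBT, the Cauchy–Binet formula expands $\det\mathcal U[S,J]$ over chains $S=S_d,\dots,S_0=J$. A chain contributes

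$$\prod_\ell\Big(\det O_\ell[S_\ell,S_{\ell-1}]\prod_{i\in S_\ell}(R_\ell)_{ii}\Big).$$

Different chains give different monomials, all multilinear of degree $cd$. The minor of $O_\ell$ is nonzero exactly when its two index sets have equal counts in every pair and at every unpaired index. In that case its modulus is at least $2^{-c/2}$.

Some chain has a nonzero coefficient, by the routing argument of [11, 13]. Suppose $S$ contains $p$ whole pairs and $p'$ half pairs. Then $S_{d-1}$ may be given any number of odd elements from $p$ to $p+p'$. By (4), the number $c_o$ lies in this range. Continue in $\mathcal U_e$ and $\mathcal U_o$ by induction.

A variable $r$ of bounded density satisfies $\mathbb E|\alpha r+\alpha'|^{-1/2}\le C|\alpha|^{-1/2}$. Applying this successively to the $cd$ variables of the chosen monomial gives $\mathbb E|\det\mathcal U[S,J]|^{-1/2}\le e^{Ccd}$. There are at most $2^{cd}$ sets $S$, and orthonormalizing divides each minor by at most $e^{cd/20}$. Markov's inequality finishes this case.

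For the blocked transform, discard the diagonal, which changes the minors by at most $e^{c/10}$. The span is then that of a Gaussian $q\times c$ matrix $Z$. The same argument applies to the minors of $Z$, and $\mathbb E\det(Z^TZ)\le q^c$ controls the orthonormalization. ∎

Let $W\subset\mathbb R^q$ have codimension $c$, with $0<c<q$. Put $r(W)=c$ if $W$ is a line, and $r(W)=\lceil(1-\eta)c\rceil$ otherwise. Call $W$ *$H$-spread* if every unit vector $v\in W$ satisfies

$$\sigma_{r(W)}\big(P_{W^\perp}\operatorname{diag}(v)\big)\ge1/H,$$

where $P_{W^\perp}$ is the orthogonal projector. For a line we require the stronger condition $\min_i|v_i|\ge1/H$. In either case, at least $r(W)$ coordinates of $v$ have modulus at least $1/H$.

**Lemma 3.** *Let $W$ be the span of a proper nonempty segment of columns of $\mathcal U$. For $u\ge0$, with probability at least $1-e^{-u}$, the space $W$ is $(Ke^u)^C$-spread. The same holds for $W^\perp$.*

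*Proof.* The space $W^\perp$ is spanned by the complementary segment of columns of $\mathcal U^{-T}$. So Lemma 2 applies to it, and it suffices to treat $W$. Lemma 2 also settles the case of a line. Below, constant multiples of $e^{-u}$ are absorbed by changing $C$.

Let $\pi_r(v)$ be the product of the $r$ largest moduli of the entries of $v$. Put

$$\Delta(W)=\sup\{-\log\pi_{c+1}(v):v\in W,\ \|v\|_\infty=1\},$$

with $\Delta(\{0\})=0$. We will show that, with probability at least $1-e^{-u}$,

$$\Delta(W)\le Cc(\log K+u).\tag{5}$$

This is enough. By Cauchy–Binet, Lemma 2, and (5), the $c$ leading singular values of $P_{W^\perp}\operatorname{diag}(v)$ have product at least $(Ke^u)^{-Cc}$ for every unit $v\in W$. They are all at most $1$, and at least $\eta c$ of them are at most $\sigma_{r(W)}$.

*Reduction to circuits.* A *circuit* is a nonzero vector of minimal support in $W$. By Lemma 2, almost surely each circuit has exactly $c+1$ nonzero entries. Every vector of $W$ is a sum of at most $q$ circuits that agree with it in sign on their supports [16]. So restricting the supremum to circuits changes $\Delta$ by at most $(c+1)\log q$. Discarding the leftmost random diagonal changes it by at most $(c+1)/10$.

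For the blocked transform, the circuit on a given support is then a uniformly random direction. A uniform unit vector $v\in\mathbb R^{c+1}$ satisfies $\mathbb E\,\pi_{c+1}(v)^{-1/2}\le(C(c+1))^{(c+1)/4}$, as one sees by normalizing a Gaussian vector. Summing over the supports proves (5) in this case.

For the RBT, Cramer's rule and Lemma 2 give $\Delta\le C(d+u)$ when $c\le2$. When $3\le c<q$, we use (3). Write the space, with its leftmost diagonal discarded, as $O(W_e\oplus W_o)$. The codimensions $c_e,c_o$ satisfy (4). We claim that, with probability at least $1-e^{-u}$,

$$\Delta(W)\le(1+1/d)\big(2\max(\Delta(W_e),\Delta(W_o))+C(cd+u)\big).\tag{6}$$

The proof bounds one determinant from both sides.

*Upper bound.* Fix a set $S$ of $c$ indices and an index $j\notin S$. Apply Lemma 1 to $W_e\oplus W_o$ and its leftmost random diagonal, with $L=O\,\mathbb R^S$ and $v_0=Oe_j$. Then $v=Ow$ is the circuit on $S\cup\{j\}$ with $v_j=1$.

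Let $Y=Y_e\oplus Y_o$ be an orthonormal basis of $(W_e\oplus W_o)^\perp$, and put

$$\Sigma=\operatorname{diag}(w)^2+O\operatorname{diag}(v)^2O,\qquad Z=(O\Pi\operatorname{diag}(w))[S,:],\qquad E=(Y^TO)[:,S].$$

Since $Y^T\Pi=Y^T$, we have $Y^T\operatorname{diag}(w)=EZ$. Since $Y^TOv=0$, the only nonzero columns of $Y^TO\operatorname{diag}(v)$ are those of $E\operatorname{diag}(v_S)$ and the negative of their sum. As $|\det E|\le1$, Cauchy–Binet gives

$$\det(Y^T\Sigma Y)^{1/2}\le(c+1)^{c/2}\sum_{T_1\subset S,\ |T_2|=|T_1|}|\det Z[T_1,T_2]|\prod_{i\in S\setminus T_1}|v_i| .$$

Let $s=d/(d+1)$. On the event $\|v\|_\infty=1$, multiply this inequality by $\pi_{c+1}(v)^{-s}$. Each summand is then at most

$$|\det Z[T_1,T_2]|\prod_{i\in T_1}|v_i|^{-s}\mathbf 1_{|v_i|\le1}.$$

By (1), this has mean at most $(20(d+1))^{|T_1|}$. There are at most $e^{Ccd}$ choices of $S,j,T_1,T_2$. So, with probability at least $1-e^{-u}$, every circuit with $\|v\|_\infty=1$ satisfies

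$$\det(Y^T\Sigma Y)^{1/2}\le e^{Ccd+u}\,\pi_{c+1}(v)^s.\tag{7}$$

*Lower bound.* On a pair where $w$ takes the values $(x,y)$, the block of $\Sigma$ is $\frac12(x^2+y^2)I+(x,y)^T(x,y)$. Let $\zeta_i$ be the largest value of $|w|$ on the pair containing $i$, or $|w_i|$ if $i$ is unpaired. Then $\Sigma\succeq\frac12\operatorname{diag}(\zeta)^2$. Applying Lemma 2 to $Y_e$ and $Y_o$ gives

$$\det(Y^T\Sigma Y)^{1/2}\ge e^{-C(cd+u)}\,\pi_{c_e}(\zeta_e)\,\pi_{c_o}(\zeta_o).$$

Let $w_*\in\{w_e,w_o\}$ contain the largest entry of $w$, which has modulus at least $2^{-1/2}$. Consider its $c_*+1$ largest entries. Both $\zeta_e$ and $\zeta_o$ dominate all of them, with one possible exception: $\zeta_o$ misses the unpaired entry of $w_e$ when $q$ is odd. By (4), each $\zeta$ dominates as many entries as its product requires. Hence

$$\pi_{c_e}(\zeta_e)\,\pi_{c_o}(\zeta_o)\ge2^{-c/2}e^{-2\Delta(W_*)}.$$

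Together with (7), this proves (6).

Now iterate (6), keeping the original $d$ as an upper bound for the depth. At level $i$ of the recursion, the codimensions are at most $\lceil c/2^i\rceil$. The recursion stops by level $\lceil\log_2c\rceil\le d$ and has fewer than $4c$ nodes. Since $(1+1/d)^d\le e$, a union bound gives

$$\Delta(W)\le C\sum_{i\le\lceil\log_2c\rceil}2^i\big(\lceil c/2^i\rceil d+u+\log4c\big)\le Cc(d^2+u).\qquad∎$$

### 4.3 The reordering

Fix $0<\delta<1/2$. In Sections 4.3 and 4.4 and in Lemma 6, $A$ denotes the reordered matrix, scaled so that $\|A\|=1$. We use a parameter $\nu\ge1$ satisfying

$$\beta:=b/\nu\ge C_1\log(2/\delta),\tag{8}$$

where $C_1$ is sufficiently large in terms of $\eta$. In particular, $b\ge3/\eta$. We also use the hypothesis

> **(H)** For every nonempty union of fibers, the corresponding columns of $A$ span a subspace of coherence at most $\nu$.

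This is a condition on $P_2$ alone. It always holds for $\nu=\mu$. It also always holds for $\nu=2m$, because a fiber has at least $b/2$ elements.

Let $\mathcal K$ be the first $k$ or the last $k$ indices, where $1\le k\le n/2$. A fiber is *active* if it meets $\mathcal K$. There are $a=\min(k,m)$ active fibers, and each occurs once as a row fiber and once as a column fiber. Let $B$ be $\sqrt{m/a}$ times the submatrix of $A$ on the active rows and columns. Thus $B=A$ when $k\ge m$.

Under (H), $\|A[i,h]\|^2\le\nu|h|/n$ for each row $i$ and column fiber $h$. Therefore $\|B\|_F^2\le4ab\nu\le4ab^2$, and

$$\sigma_t(B)\le2b\sqrt{a/t}.\tag{9}$$

For sets $I$ of active row fibers and $J$ of active column fibers, write $[I]$ and $[J]$ for their unions, and put

$$x=|I|/a,\qquad y=|J|/a,\qquad z=\max(x,y).$$

Let $B_{I,J}$ be the block of $B$ with rows *outside* $[I]$ and columns in $[J]$. Let $\operatorname{null}(Z,\epsilon)$ be the largest dimension of a subspace on which $\|Zp\|\le\epsilon\|p\|$. Finally, put $\omega=1$ if $k\ge m$, and $\omega=\nu$ if $k<m$.

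**Lemma 4.** *Outside an event of probability $\delta/16$, hypothesis (H) implies the following for all $\mathcal K$, all $I$, and all nonempty $J$.*

1. *$\operatorname{null}(B_{I,J},\eta\sqrt z/\kappa)\le800\,z\sqrt{\omega z}\,ab$.*
2. *If $k\ge m$, then $\operatorname{null}(B_{I,J},\eta\sqrt z/\kappa)\le(xy+6\eta z^{3/2})n$.*
3. *If $k<m$, $x\le1-\eta$, and $|[J]|\ge2a$, then $\operatorname{null}(B_{I,J},1/(n\kappa))<|[J]|-a$.*
4. *If $k\ge m$, $\nu=2m$, $z\le1/20$, and $h\in J$, then there is no subspace of $\mathbb R^{[J]}$ of dimension at least $b/3$ on which $p\mapsto p_h$ is injective and $\|B_{I,J}p\|\le\|p_h\|/(10\kappa)$.*

*Proof.* A sum $\Xi$ of numbers in $[0,\bar\ell]$, sampled without replacement, satisfies the Chernoff bound

$$\mathbb P\big(\Xi\ge(1+\gamma)\mathbb E\Xi+u\big)\le e^{-\gamma u/\bar\ell},\qquad0<\gamma\le1,\tag{10}$$

by Hoeffding's comparison with independent sampling [9].

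For parts 1–3, condition on $P_2$. Put $s=|[J]|\le2zab$, and let $Y$ be an orthonormal basis of the range of $A[:,[J]]$. Its rows are in uniformly random order and have squared norms at most $\nu s/n$. Recall that $\|p\|\le\kappa\|Ap\|$.

*Part 2.* If the nullity is $r$, the leverage scores of $Y$ on $[I]$ sum to at least $(1-\eta^2)r$. The mean of this sum is at most $(1+\eta)^2xyn$. Apply (10) with $\gamma=\eta$, $u=\eta z^{3/2}n$, and $\bar\ell=2\nu z$. The failure probability is at most $\exp(-\eta^2\beta a\sqrt z/2)$. This also proves part 1 for $k\ge m$.

*A sampling inequality.* Let $\bar\ell\le1$ bound the leverage scores, and put $\lambda=2/\bar\ell$. Reveal one at a time the $n_0$ rows $y_i^T$ of $Y$ that are active and outside $[I]$. Put

$$X_i=\lambda\sum_{j\le i}y_jy_j^T,\qquad F_i=(I+X_i)^{-1}.$$

By the Sherman–Morrison formula, $D_i=\operatorname{tr}F_{i-1}-\operatorname{tr}F_i$ lies in $[0,1]$ and is at least $\lambda y_i^TF_{i-1}^2y_i/3$. As long as $X_{i-1}$ has at least $r$ eigenvalues in $[0,1]$, the conditional mean of $D_i$ is therefore at least

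$$\frac\lambda{3n}\operatorname{tr}\big(F_{i-1}^2(I-X_{i-1}/\lambda)\big)\ge\frac r{12\bar\ell n}.$$

A variable $D\in[0,1]$ satisfies $\mathbb Ee^{-D}\le e^{-\mathbb ED/2}$. Since the $X_i$ increase, $X=X_{n_0}$ satisfies

$$\mathbb P\Big(X\text{ has at least $r$ eigenvalues in }[0,1],\ \ \operatorname{tr}X(I+X)^{-1}\le\Theta\Big)\le\exp\Big(\Theta-\frac{n_0r}{24\bar\ell n}\Big).\tag{11}$$

*Part 1 for $k<m$.* The claim is trivial unless $\nu z\le1/2$. In that case $n_0\ge ab/4$, and we take $\bar\ell=2\nu za/m$. Nullity at least $r$ gives at least $r$ eigenvalues of $X$ in $[0,\eta^2/\nu]$. Apply (11) with $\Theta=s$ and $r=800z\sqrt{\nu z}\,ab$. The exponent is at most

$$2zab-4ab\sqrt{z/\nu}\le-2\beta a\sqrt z .$$

*Part 3.* Here $n_0\ge\eta ab/2$. Take $\bar\ell=\min(1,\nu s/n)$, so that $\lambda\le2n/s$. Nullity at least $s-a$ gives at least $s-a\ge s/2$ eigenvalues of $X$ in $[0,2/(ns)]$. Hence $\operatorname{tr}X(I+X)^{-1}\le a+1$. By (11), this has probability at most $\exp(2a-\eta\beta a/96)$.

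*Part 4.* Let $\mathcal Y$ be the range of $A^{-1}[:,[I]]$, restricted to the coordinates $T=h\cup[J]^c$. A vector $p$ in the forbidden subspace restricts to $(p_h,0)$ on $T$. Writing $p=A^{-1}Ap$ shows that this restriction is within $\|p_h\|/10$ of $\mathcal Y$. So the leverage scores of $\mathcal Y$ on $h$ sum to at least $0.3b$.

Condition on $P_1$ and on the set of original columns placed in $T$. The columns placed in $h$ form a uniform subset of these. The sum therefore has mean at most $|h|\,|[I]|/|T|\le0.06b$. By (10), the probability is at most $e^{-0.18b}\le e^{-\beta a/3}$, since $b=2\beta m$.

*Union bound.* Each failure above has probability at most $\exp(-c_2\beta a\sqrt z)$, where $c_2>0$ depends only on $\eta$. At most $(e/z)^{2za}\le e^{4a\sqrt z}$ pairs $(I,J)$ have a given value of $z$, and $a\sqrt z\ge\sqrt a$. The events depend on $\mathcal K$ only through its active fibers, and there are at most two such sets for each $a$. By (8), the total failure probability is at most

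$$C\sum_{a\ge1}a^2e^{-c_2\beta\sqrt a/2}\le\delta/16.\qquad∎$$

### 4.4 Propagation between fibers

Fix $\mathcal K$ and permutations for which (H) and the conclusions of Lemma 4 hold. Assume for now that no minor of $A$ vanishes. Let $\mathcal U_{\mathcal K},\mathcal V_{\mathcal K}$ consist of the columns $\mathcal K$ of the transforms, restricted to the active rows. Put

$$M=\mathcal U_{\mathcal K}^TB\mathcal V_{\mathcal K}=\sqrt{m/a}\;\widehat A[\mathcal K,\mathcal K].$$

By Cauchy–Binet, $\det M$ is a nonzero polynomial in the two leftmost random diagonals, so $M$ is almost surely invertible.

We work in $\mathbb R^N$, $N\le4ab$, with one coordinate for each active column and one for each active row. Define

$$L=\{(p,Bp)\},\qquad W=\operatorname{range}(\mathcal V_{\mathcal K})\oplus\operatorname{range}(\mathcal U_{\mathcal K})^\perp .$$

These spaces are almost surely complementary, and Lemma 1 applies conditionally on everything but the leftmost diagonals. The projector $\Pi$ satisfies

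$$\Pi(0,f)=(p,Bp),\qquad p=\mathcal V_{\mathcal K}M^{-1}\mathcal U_{\mathcal K}^Tf.\tag{12}$$

The space $W$ is a direct sum of $2a$ independent spaces $W_g$, one for each active row or column fiber. Put $r_g=r(W_g)$, $k_g=|g\cap\mathcal K|$, and $\bar k=k/a\in[1,b/2]$. Then $|k_g-\bar k|\le1$ and $\bar k/2\le k_g\le2\bar k$. Row fibers $g$ and column fibers $h$ satisfy

$$r_g\ge(1-\eta)k_g,\qquad\dim W_h=k_h,\qquad r_h\ge(1-\eta)(|h|-k_h)\ge b/3.\tag{13}$$

Put $\Lambda=(n/\delta)^5$. Call a deterministic quantity *admissible* if it is at most $(n/\delta)^C(K\kappa)^{C\log\log n}$. When $\nu=2m$, we require the stronger bound $(nK\kappa/\delta)^C$.

Fix $v_0$ and let $w=(I-\Pi)v_0$. Call a fiber *bright at level $\tau$* if $\|w_g\|\ge\tau$.

**Lemma 5.** *There is an admissible $Q$ such that, for each fixed $\tau>0$, the following holds with probability $1-O(n/\Lambda)$. If $\|w\|\ge Q\tau$, then at least $95\%$ of the active row fibers and at least $95\%$ of the active column fibers are bright at level $\tau$.*

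*Proof.* We lower the level in a predetermined sequence of steps.

*One step.* A step has parameters $1\le t\le a$ and $0<\epsilon<1$. It lowers the current level $\tau$ to $\tau'=\epsilon\tau/\Gamma_t$, where

$$\Gamma_t=(K\Lambda^{1/t}a/t)^C .$$

Let $I,J$ be the bright row and column fibers before the step, and $I',J'$ those after it.

Apply Lemma 3 with $e^u=2ea\Lambda^{1/t}/t$. By independence, with probability at least $1-1/\Lambda$, fewer than $t$ of the spaces $W_g$ fail to be $H_t$-spread, where $H_t=(Ke^u)^C$. Assume this, and assume (2) at level $\tau'$.

Let $G\subset I\cup J$ be any set of fibers whose spaces are $H_t$-spread. We claim that there is a subspace $\mathcal P\subset\mathbb R^{[J']}$ with

$$\dim\mathcal P\ge\sum_{g\in G}r_g-3(t-1),\qquad\|B_{I',J'}p\|\le\epsilon\|p\|\quad(p\in\mathcal P),\tag{14}$$

and with $p_h\in W_h$ for all $p\in\mathcal P$ and all column fibers $h\notin G$. If $G$ is a single column fiber $h$, then $p\mapsto p_h$ is injective on $\mathcal P$, and $\|p\|$ can be replaced by $\|p_h\|$ in (14).

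By the spread property, there is a space of vectors $\alpha$, supported on $G$ and of dimension $\sum_Gr_g$, on which $f=\operatorname{diag}(w)\alpha$ satisfies

$$\|\Pi f\|\ge\operatorname{dist}(f,W)\ge\tau\|\alpha\|/H_t.\tag{15}$$

Write $\Pi f=(p,Bp)$ and $p=p'+p''$, where $p'$ is the part on $[J']$. Put $\gamma=150(N/t)^2\Lambda^{1/t}$ and $\sigma=2b\sqrt{a/t}$. By (2) and (9), imposing at most $3(t-1)$ linear conditions on $\alpha$ ensures that:

- the part of $\Pi f$ outside $[I']\cup[J']$ has norm at most $\gamma\tau'\|\alpha\|$;
- $\|Bp\|\le\sigma\|p\|$ and $\|Bp''\|\le\sigma\|p''\|$.

It follows that

$$\|B_{I',J'}p'\|\le(1+\sigma)\gamma\tau'\|\alpha\|,\qquad\|p'\|\ge\Big(\frac{\tau}{(1+\sigma)H_t}-\gamma\tau'\Big)\|\alpha\| .$$

Since $b\le K$, we may choose the constant in $\Gamma_t$ so that $\Gamma_t\ge2\gamma(1+\sigma)^2H_t$. The vectors $p'$ then form the required space. The remaining assertions follow from $p_h-f_h\in W_h$. In particular, $\|p_h\|\ge\operatorname{dist}(f,W)$ when $G=\{h\}$.

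*Transfer steps.* Let $G$ be the spread fibers in $I$. Then $\mathcal P\subset\bigoplus_{h\in J'}W_h$, so $\dim\mathcal P\le\sum_{h\in J'}k_h$. By (13) and (14),

$$y'\ge x/8\qquad\text{if }t-1\le|I|/20.\tag{16}$$

If $t=1$, we have $\sum_{J'}k_h\ge(1-\eta)\sum_Ik_g$, which gives

$$1-y'\le2\eta+4(1-x).\tag{17}$$

Transfer steps may use $\epsilon=1/2$.

*From one fiber to many.* If $\|w\|\ge Q\tau$, some fiber is bright at level $Q\tau/\sqrt{2a}$. After a transfer with $t=1$, we have $y\ge y_0:=1/a$.

Suppose $y\ge y_i$. Take a step with $t_i=\lceil y_ia/20\rceil$ and $\epsilon=\eta\sqrt{y_i}/\kappa$, and let $G$ be the spread fibers in $J$. Then $\dim\mathcal P\ge y_iab/4$. Lemma 4(1) gives

$$y_i/4\le800z'\sqrt{\omega z'},\qquad z'=\max(x',y').$$

After a transfer with the same $t_i$, we have $y\ge z'/8\ge y_{i+1}$, where

$$\omega y_{i+1}=c_0(\omega y_i)^{2/3},\qquad c_0=\tfrac18\,3200^{-2/3}.$$

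Repeat this round until $\omega y_i\ge c_1:=c_0^3/8$.

Until then, $y_{i+1}\ge2y_i$, so $t_i\ge2^i/20$. Moreover, $\log(c_0^3/(\omega y_i))$ shrinks by a factor $2/3$ in each round. Since $\omega\le K$, there are $O(\log\log n)$ rounds, and

$$\sum_i\frac1{t_i}\le C,\qquad\sum_i\log\frac1{y_i}\le C\log n+C\log K\log\log n .$$

Round $i$ lowers the level by a factor of at most $(K\kappa\Lambda^{1/t_i}/y_i)^C$. The product of these factors is at most $(n/\delta)^C(K\kappa)^{C\log\log n}$.

When $\nu=2m$, these rounds are unnecessary. If $k<m$, then already $\omega y_0\ge c_1$. If $k\ge m$, take one step with $t=1$, $\epsilon=1/(10\kappa)$, and $G$ a single bright column fiber. Lemma 4(4) gives $z'>1/20$, and one transfer gives $y\ge1/160\ge c_1$.

*From many fibers to almost all.* We now have $y\ge c_1/\omega$. All remaining steps use $t=1$ and $\epsilon=\eta/(n\kappa)$.

Suppose $k<m$. Then $|[J]|\ge c_1\beta a/2\ge2a$, and the column spaces $W_h$ are lines. Taking $G=J$ gives $\dim\mathcal P\ge|[J]|-|J|$. Requiring $p_h=0$ for $h\in J'\setminus J$ imposes one further condition per fiber. Hence $\operatorname{null}(B_{I',J},\epsilon)\ge|[J]|-a$, and Lemma 4(3) gives $x'>1-\eta$.

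Suppose $k\ge m$, and put $\theta=k/n\le1/2$. Take $\lceil2/\eta\rceil$ steps. In one of them, $x+y$ increases by at most $\eta$. For that step, take $G=I\cup J$. By (13),

$$\sum_{g\in G}r_g\ge\big(\theta x+(1-\theta)y-2\eta\big)n.\tag{18}$$

By (14) and Lemma 4(2), this sum is at most $(xy+7\eta)n$. Therefore

$$\theta x(1-y)+(1-\theta)y(1-x)\le9\eta,$$

and so $1-x\le18\eta/c_1$.

In both cases, a final transfer and (17) make $1-x$ and $1-y$ at most $75\eta/c_1$. The constant $c_1$ does not depend on $\eta$, so we can now fix $\eta=c_1/1500$. There are $O(n)$ steps in all, each with failure probability at most $2/\Lambda$. ∎

### 4.5 The growth bound

**Lemma 6.** *Suppose no minor of $A$ vanishes, and (H) and the conclusions of Lemma 4 hold for both $A$ and $A^T$. For each $\mathcal K$, with probability $1-O(n^2/\Lambda)$, the norm of $\widehat A[\mathcal K,\mathcal K]^{-1}$ is at most an admissible quantity.*

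*Proof.* Call an active row $j$ *usable* if $\|B[j,:]\|\ge1/(n^2\kappa)$. When $k\ge m$, every row is usable.

When $k<m$, every active row fiber $g$ contains a usable row. Otherwise, apply Lemma 4 to $B^T$ with $I=\emptyset$ and $J=\{g\}$. The nullities in parts 1 and 3 both equal $|g|$. Part 1 gives $a\le C\nu\le b/4$. Thus $|g|\ge2a$, and part 3 gives a contradiction.

Fix a usable row $j$, and put

$$w=(I-\Pi)e_j,\qquad w^*=\Pi^Te_j .$$

We show that $\|w\|$ is bounded by an admissible quantity. Each probabilistic statement below fails with probability $O(n/\Lambda)$. Assume that all $W_g$ and $W_g^\perp$ are $H_1$-spread; note that $H_1$ is admissible.

For every $p$, we have $(w^*)^T(p,Bp)=(Bp)_j$. Since $\|B\|\le\sqrt m$, this gives $\|w^*\|\ge1/(n^3\kappa)$. The matrix $\Pi^T$ projects onto $W^\perp$ along $L^\perp$. It therefore plays the role of $I-\Pi$ for $-B^T$, with $\mathcal U$ and $\mathcal V$ exchanged, and Lemma 5 applies to $w^*$.

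Combining that lemma with the spread property gives an admissible $Q_1$ for which the set

$$S=\{i:|\Pi_{ji}|\ge1/Q_1\}$$

meets at least $95\%$ of the active column fibers. It also contains at least $b/3$ coordinates in each of at least $95\%$ of the active row fibers.

By Lemma 1, $|w_j|\le\Lambda$. Applying (2) with $t=1$ and $\tau=\Lambda$ gives $|\Pi_{ji}w_i|\le150N^2\Lambda^2$ for all $i$. Hence

$$|w_i|\le Q_2:=150N^2\Lambda^2Q_1\qquad(i\in S).\tag{19}$$

Applying (2) again, with $t=1$ and $\tau=Q_2$, gives

$$\|\Pi[S,:]\operatorname{diag}(w)\|\le Q_3:=150N^2\Lambda Q_2.\tag{20}$$

Put $\tau=3\kappa H_1Q_3$, and suppose that $\|w\|\ge Q\tau$, with $Q$ from Lemma 5. Then at least $95\%$ of the active fibers of each kind are bright at level $\tau$.

If $k<m$, some bright column fiber $h$ meets $S$. Since $W_h$ is a spread line, all entries of $w_h$ have modulus at least $\tau/H_1$. This contradicts (19).

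If $k\ge m$, let $G$ consist of all bright fibers. By (18), inequality (15) holds on a space of vectors $\alpha$ of dimension greater than $0.9n$. On this space, $\Pi\operatorname{diag}(w)\alpha=(p,Ap)$ satisfies

$$\|Ap\|\ge\frac{\tau\|\alpha\|}{2\kappa H_1}=\tfrac32Q_3\|\alpha\|.$$

The set $S$ contains at least $0.3n$ row coordinates. So $Ap$ is supported in $S$ for some nonzero $\alpha$, which contradicts (20).

Thus $\|w\|<Q\tau$ for every usable $j$. By (12), this bounds $\|\mathcal V_{\mathcal K}M^{-1}\mathcal U_{\mathcal K}^Te_j\|$. Both $\mathcal U_{\mathcal K}$ and $\mathcal V_{\mathcal K}$ have smallest singular value at least $e^{-d/20}$. When $k\ge m$, every $j$ is usable, and the bound on $M^{-1}$ follows. When $k<m$, each $\mathcal U_{\mathcal K}^Te_j$ is a coordinate vector multiplied by a number of modulus at least $e^{-d/20}/H_1$. Every coordinate vector arises from a usable $j$, so the bound follows again. ∎

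We now return to the original matrix $A$.

**Theorem 7.** *There is an absolute constant $C$ with the following property. Let $A$ be a nonsingular real $n\times n$ matrix with condition number $\kappa$ and coherence $\mu$, and let $0<\delta<1/2$. Let $\widehat A=\mathcal U^TP_1AP_2\mathcal V$, where $\mathcal U,\mathcal V$ are RBTs or blocked transforms of depth $d$. Write $\widehat A_k$ for its leading $k\times k$ block. With probability at least $1-\delta$, both the growth factor of $\widehat A$ and $\max_k\|\widehat A\|\,\|\widehat A_k^{-1}\|$ are at most*

**(a)** $(nK\kappa/\delta)^C$, *if* $4^d\ge Cn\log(2/\delta)$;

**(b)** $(n/\delta)^C(K\kappa)^{C\log\log n}$, *if* $2^d\ge C\mu\log(2/\delta)$, *or if $A$ is orthogonal and* $4^d\ge C\mu\log^2(n/\delta)$.

*Here $K=2^{d^2}$ for RBTs and $K=2^d$ for blocked transforms.*

*Proof.* Matrices with no vanishing minor are dense among the nonsingular matrices and among the orthogonal matrices. The quantities $\kappa$ and $\mu$ are continuous, and a lower bound on the smallest singular values is a closed condition. So, after enlarging $C$, it suffices to treat matrices with no vanishing minor. Their inverses have the same property.

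Take $\nu=2m$ in (a), and $\nu=\mu$ in the first case of (b). In the orthogonal case, the leverage score of row $i$ for a set of columns is the sum of $a_{ij}^2$ over that set. Apply (10) with $\gamma=1$ and $\bar\ell=\mu/n$ to every row and column fiber, and do the same for the transpose. This gives (H) for both matrices, with probability at least $1-\delta/8$, for

$$\nu=2+2\mu\log(16n^2/\delta)/b .$$

In each case (8) holds, because $b>2^{d-1}$.

Apply Lemma 4 to the reordered matrix, its inverse, and their transposes. The matrix

$$X=\widehat A^{-1}=(\mathcal V^{-T})^TP_2^TA^{-1}P_1^T\,\mathcal U^{-T}$$

is distributed as a preprocessed copy of $A^{-1}$. After rescaling, Lemma 6 therefore bounds the inverses of the leading blocks of $\widehat A$ and of the trailing blocks of $X$, for all orders up to $n/2$. The total failure probability is at most $\delta/8+4\delta/16+O(n^3/\Lambda)\le\delta$.

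Partition both matrices after index $k$. Then

$$\widehat A_{11}^{-1}=X_{11}-X_{12}X_{22}^{-1}X_{21},\qquad X_{22}^{-1}=\widehat A_{22}-\widehat A_{21}\widehat A_{11}^{-1}\widehat A_{12}.\tag{21}$$

For every $k$, one of $\widehat A_{11}^{-1}$ and $X_{22}^{-1}$ has been bounded. Identity (21) bounds the other, at the cost of a factor $(n\kappa)^C$. The second expression in (21) is the Schur complement formed by GENP, and the largest entry of $\widehat A$ has modulus at least $\|\widehat A\|/n$. ∎

For fixed $\delta$, the bound in (b) for RBTs is polynomial in $n$ whenever $d^2+\log\kappa=O(\log n/\log\log n)$.

## 5 Failures at Smaller Depth or without Reordering

The matrix `orthog` has entries $\sqrt{2/(n+1)}\,\sin(\pi ij/(n+1))$ for $1\le i,j\le n$. It is orthogonal, and its coherence is at most $2$.

**Theorem 8.** *The following hold for both kinds of transform.*

**(a)** *If $n/\mu$ is a power of two and $\mu$ is an integer, there is an orthogonal matrix of coherence $\mu$ for which the first pivot of $\widehat A$ is zero with probability at least $1-4^d/\mu$. For $A=I$, this probability is at least $1-4^d/n$. If $2^d\le n/4$, it is also at least $\exp(-3\cdot4^d/n)$.*

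**(b)** *Without the reordering, some permutation matrix gives a zero first pivot whenever $m\ge3$. On `orthog`, the growth factor is at least $n^{-C}\exp\lfloor n/(210\cdot16^d)\rfloor$ for every value of the random factors.*

*Proof.* The first pivot is a linear combination of the entries in the first row fiber and first column fiber. These fibers have size $q\le2^d$.

For (a), take the direct sum of $\mu$ normalized Hadamard matrices of order $n/\mu$. After reordering, each of the $q^2$ relevant entries is nonzero with probability $1/\mu$. For the identity, all of them vanish when two independent random $q$-sets are disjoint. If $q\le n/4$, this has probability at least $(1-q/(n-q))^q\ge e^{-3q^2/n}$.

For the first claim in (b), take a permutation that maps the first fiber into its complement.

For `orthog`, put $r=\lfloor n/(210\cdot16^d)\rfloor$; we may assume $r\ge1$. Let $k=2\cdot4^dr+1$, which is at most $m$. The leading $k\times k$ block of $\mathcal U^TA\mathcal V$ is a sum of at most $4^d$ diagonally scaled matrices with entries

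$$\sin\frac{\pi(i+sm)(j+tm)}{n+1},\qquad1\le i,j\le k .$$

Each of these is the imaginary part of $E=[\exp(\mathrm i\pi ij/(n+1))]$, multiplied on both sides by unitary diagonal matrices. The first $r$ terms of the exponential series approximate $E$ by a matrix of rank at most $r$, with entrywise error at most

$$\frac{(\pi k^2/n)^r}{r!}\le\Big(\frac{9\pi e\,16^dr}{n}\Big)^r\le e^{-r}.$$

So the leading block is within $n^Ce^{-r}$ of a matrix of rank at most $2\cdot4^dr<k$. Either GENP breaks down or the inverse of this block has norm at least $n^{-C}e^r$. Since $\|X\|\le e^{d/10}$, the first identity in (21) then gives the stated growth. ∎

By averaging, part (a) also applies to any other rule that chooses the permutations without looking at the matrix: some row and column permutation of the same example defeats that rule. Thus the depth in Theorem 7(a) is optimal up to an additive constant. For `orthog`, Theorems 7(b) and 8(b) show that, at one fixed depth, the reordering changes the growth from exponential to polynomial.

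The threshold also determines when the transform can avoid communication. Consider a block-cyclic layout with tile size $n_b$ on a square grid of $P$ processes. With stride $m=n_b\sqrt P$, each fiber lies in one process row or process column. The transform is then entirely local, as in the communication-free configuration of [11]. Theorem 7(a) covers every nonsingular matrix when

$$Pn_b^2\le\frac{n}{C\log(2/\delta)} .$$

When $Pn_b^2$ is much larger than $n$, Theorem 8(a) shows that the same local transform usually fails on the identity. The permutations do not depend on the matrix, so they can be applied during assembly. Otherwise they cost one redistribution.

## 6 Conclusions

The unstructured reordering proposed in [11] gives truncated butterflies a stability guarantee. Half the full depth is necessary and sufficient for arbitrary matrices, and a constant depth is sufficient for matrices of bounded coherence. The results hold for arbitrary matrix sizes and for the multipliers used in practice.

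The analysis has limitations. It concerns growth in exact arithmetic, its bounds depend on $\kappa$, and its constants are too large to certify depth two. At depth $\frac12\log_2n+O(1)$, we obtain polynomial growth for the blocked transform but only quasi-polynomial growth for the RBT. That gap comes entirely from Lemma 3. Replacing $2^{d^2}$ by $2^{O(d)}$ there would close it without changing the rest of the proof.
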